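# LOWER BOUNDS FOR GENERALIZED LINEAR COMPLEMENTARITY PROBLEMS WITH HIDDEN $Z$ SUBMATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized linear complementarity problem with a vertical block hidden $Z$-matrix is solved by a linear program whose objective does not depend on the right-hand side. We show how this theory fails when the hidden $Z$- or hidden $K$-property is assumed only for submatrices with at most $d$ rows in each of the $k$ blocks. In the hidden $K$ case, the number of objectives needed can be unbounded for $d=1$ and $k=3$, can grow exponentially in $k/d$, and is always one exactly when $d\ge k-1$. In the hidden $Z$ case, solvability is NP-complete for $d\le2$.

**Key words.** generalized linear complementarity problem, vertical block hidden $Z$-matrices, representative submatrices, least element, lower bounds

**AMS subject classifications.** 90C33, 90C60

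## 1. Introduction

Let $M$ be an $m\times k$ matrix whose rows are divided into blocks $M^1,\dots,M^k$ of sizes $m_1,\dots,m_k$, and let $q\in R^m$ be divided in the same way. The generalized linear complementarity problem VLCP$(q,M)$ of Cottle and Dantzig [3] asks for $z\in R^k$ such that

$$z\ge0,\qquad w=q+Mz\ge0, \tag{1.1}$$

$$z_j\prod_{i=1}^{m_j}w^j_i=0,\qquad j=1,\dots,k. \tag{1.2}$$

For square matrices, Mangasarian [12] found a class, now called hidden $Z$, for which this problem reduces to minimizing a linear function over (1.1). Cottle and Pang [4] explained the reduction by least elements. Hidden $Z$-matrices with positive principal minors are called hidden $K$. They can be recognized by linear programming [15], and Morris and Lawrence [14] characterized them geometrically. For later work on the square case see [7] and [9].

Mohan and Neogy [13] extended the theory to vertical block matrices. They proved that, for a vertical block hidden $Z$-matrix, every feasible problem has a solution and one objective finds it for all $q$. They also observed that a vertical block $P$-matrix can be tested for the hidden $K$-property by linear programming. Klaus [10] related this class to linear programs over grids and to Markov decision processes.

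The vertical block $P$- and $Z$-properties are defined through representative submatrices, which take one row from each block. Mohan and Neogy remark that the hidden $Z$-property is an exception. This raises the question of how much of their theory survives if the property is required only of the representative submatrices or, more generally, of the submatrices with at most $d$ rows in each block. We call such a matrix *$d$-locally* hidden $Z$ (or hidden $K$). We know of no published bounds for these classes. We prove the following.

1. A 1-locally hidden $K$-matrix with at most $N$ rows per block can require $(N/2)^{\lfloor k/3\rfloor}$ objectives, if the objectives are fixed before $q$ and minimized over (1.1). The trivial upper bound is $(N+1)^k$. A $d$-locally hidden $K$-matrix can require $3^{\lfloor k/(3d+3)\rfloor}$ objectives.
2. For $k\ge2$, a $(k-1)$-locally hidden $K$-matrix is hidden $K$. For $k\ge3$ there is a matrix with $k-1$ rows per block that is not hidden $Z$ but becomes hidden $K$ when any one row is deleted.
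3. For each fixed $d$, recognizing $d$-locally hidden $K$-matrices is coNP-complete, even among vertical block $P$-matrices.
4. Solvability of feasible problems is NP-complete for 2-locally hidden $Z$-matrices. If the matrices $X$ in Definition 2.1 are required to be $K$-matrices, it is NP-complete for $d=1$, while for $d=2$ every feasible problem is solvable.

Section 2 contains definitions and three lemmas. Section 3 proves the bounds on the number of objectives. Section 4 treats the characterization and recognition of hidden $K$-matrices, and section 5 treats the existence of solutions.

## 2. Definitions and notation

We write $e_j$ for a unit vector, $e$ for a vector of ones and $x^t$ for the transpose of $x$. Vector inequalities are componentwise. The set of $z$ satisfying (1.1) is FEA$(q,M)$.

A vertical block matrix is a *vertical block $Z$-matrix* if, for each $j$, the rows of block $j$ are nonpositive outside column $j$. It is a *vertical block $P$-matrix* if all its representative submatrices have positive principal minors. A square matrix with both properties is a *$K$-matrix*, written $A\in K$.

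DEFINITION 2.1 (see [13]). *A vertical block matrix $M$ is* hidden $Z$ *if there are a square $Z$-matrix $X$ and vectors $r,s\ge0$ such that $MX$ is a vertical block $Z$-matrix and*

$$r^tX+s^tMX>0. \tag{2.1}$$

*We call $X$ a* witness. *If $M$ is also a vertical block $P$-matrix, it is* hidden $K$.

We use three known results.

**(F1)** A square $Z$-matrix $A$ is in $K$ if and only if $Av>0$ for some $v\ge0$, and if and only if $A$ has a nonnegative inverse. For $E\ge0$, the matrix $\tau I-E$ is in $K$ if and only if $\tau$ exceeds the spectral radius of $E$. See [5, section 3.11]. In particular, if $X\in K$, then (2.1) holds with $r^t=e^tX^{-1}$ and $s=0$.

**(F2)** If $M$ is a vertical block $P$-matrix, then VLCP$(q,M)$ has a solution for every $q$ [3].

**(F3)** A hidden $Z$-matrix $M$ with witness $X$ is hidden $K$ if and only if $Mx>0$ for some $x>0$. In that case there is a $v>0$ with $Xv>0$ and $MXv>0$ [13, Theorem 4.1].

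DEFINITION 2.2. *A* $d$-submatrix *of $M$ keeps all the columns and between $1$ and $d$ rows of each block. The matrix $M$ is* $d$-locally hidden $Z$ (hidden $K$) *if all its $d$-submatrices are hidden $Z$ (hidden $K$).*

The 1-submatrices are the representative submatrices. Hence a $d$-locally hidden $K$-matrix is a vertical block $P$-matrix.

DEFINITION 2.3. *A set $\Pi\subset R^k$ is* sufficient *for a vertical block $P$-matrix $M$ if, for every $q$, there is a $p\in\Pi$ such that $p^tz$ attains its minimum on* FEA$(q,M)$ *and every minimizer solves* VLCP$(q,M)$. *The least size of a sufficient set is denoted by $\nu(M)$.*

The $j$th *augmented block* consists of the rows of $M^j$ together with the *unit row* $e_j^t$. Each of these rows corresponds to an inequality of (1.1), and the row is *tight* when that inequality has zero slack. Thus (1.2) says that every augmented block has a tight row.

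A *complementary basis* is a nonsingular $k\times k$ matrix $G$ whose $j$th row comes from the $j$th augmented block. For a vertical block $P$-matrix, every such choice of rows is nonsingular. We say that $p$ lies *inside* $G$ if $p=G^t\xi$ with $\xi>0$.

LEMMA 2.1. *Let $M$ be a vertical block $P$-matrix. A set $\Pi$ is sufficient if and only if every complementary basis has a member of $\Pi$ inside it.*

*Proof.* First, solutions are unique. Let $z,z'$ be solutions. If $z_j>z'_j$, choose a row of $M^j$ that is tight at $z$. If $z_j<z'_j$, choose one that is tight at $z'$. Otherwise choose any row. The resulting representative submatrix $H$ satisfies $(z-z')_j(H(z-z'))_j\le0$ for all $j$. As $H$ is a $P$-matrix, $z=z'$.

Suppose that $\Pi$ is sufficient and that $G$ is a complementary basis. Put $\bar z_j=0$ if $G$ uses the unit row of block $j$, and $\bar z_j=1$ otherwise. Choose $q$ so that $q+M\bar z$ is $0$ on the rows used by $G$ and $1$ on the others. Then $\bar z$ is the solution, and its tight rows are exactly those of $G$. Some $p\in\Pi$ has $\bar z$ as its only minimizer. Since $\bar z+\epsilon G^{-1}e_j$ is feasible for small $\epsilon>0$, we get $p^tG^{-1}>0$.

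Conversely, given $q$, let $\bar z$ be the solution provided by (F2) and let $G$ be a complementary basis of tight rows. If $p=G^t\xi$ with $\xi>0$, then $p^t(z-\bar z)=\xi^tG(z-\bar z)>0$ for every feasible $z\ne\bar z$. ∎

It follows that $\nu(M)\le\prod_j(m_j+1)$.

LEMMA 2.2. *If $M$ is hidden $K$, then one vector lies inside all its complementary bases.*

*Proof.* Put $p=r+M^ts$, so that $p^tX>0$. By (F3) and (F1), $GX\in K$ for every complementary basis $G$. Hence $p^tG^{-1}=p^tX(GX)^{-1}>0$. ∎

LEMMA 2.3. *Let $M_0$ be $d$-locally hidden $K$ with $g$ columns. Suppose it has a family of $a$ complementary bases such that no vector lies inside more than $b$ of them. For $k\ge g$, let $M$ be the direct sum of $\lfloor k/g\rfloor$ copies of $M_0$ and an identity matrix on the remaining columns. Then $M$ is $d$-locally hidden $K$ and $\nu(M)\ge(a/b)^{\lfloor k/g\rfloor}$.*

*Proof.* Every $d$-submatrix of $M$ is a direct sum of hidden $K$-matrices, and the direct sum of their witnesses is a witness. Choosing one of the $a$ bases in each copy gives $a^{\lfloor k/g\rfloor}$ complementary bases of $M$. A vector lies inside at most $b^{\lfloor k/g\rfloor}$ of them. Now apply Lemma 2.1. ∎

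## 3. The number of linear programs

We first show that hidden $K$ representative submatrices give no bound on $\nu(M)$ in terms of $k$ alone.

THEOREM 3.1. *For all $k\ge3$ and $N\ge1$ there is an integer vertical block matrix $M$, with $k$ columns and at most $N$ rows per block, such that every representative submatrix is hidden $K$ and*

$$\nu(M)\ge(N/2)^{\lfloor k/3\rfloor}.$$

*Proof.* Put $n=N+1$ and $h_i=(4n)^i$. Let $M_0$ have three blocks, whose $i$th rows, for $1\le i\le N$, are respectively

$$(1,\,0,\,-h_i),\qquad(0,\,1,\,-h_i),\qquad(i,\,n-i,\,1). \tag{3.1}$$

Every representative submatrix has the form

$$H=\begin{bmatrix}1&0&-h\\0&1&-h'\\x&y&1\end{bmatrix},\qquad h,h',x,y>0.$$

Its principal minors take the values $1$, $1+hx$, $1+h'y$ and $\Delta=1+hx+h'y$. Moreover,

$$X=\begin{bmatrix}1+h'y&-hy&0\\-h'x&1+hx&0\\-x&-y&1\end{bmatrix}\quad\text{gives}\quad HX=\begin{bmatrix}\Delta&0&-h\\0&\Delta&-h'\\0&0&1\end{bmatrix},$$

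and $(2x,2y,1)X=(x,y,1)>0$. Hence $H$ is hidden $K$.

Let $G_i$ be the complementary basis formed by the three rows (3.1) with the same index $i$. We claim that no $p$ lies inside more than two of $G_1,\dots,G_N$.

A vector inside one of them has $p_1+p_2>0$, so we may scale it to have $p_1+p_2=n$. Suppose that $p=G_i^t\xi$ with $\xi>0$, and put $\sigma=\xi_1+\xi_2$. Then $\xi_3=1-\sigma/n$, so $0<\sigma<n$ and $0<\xi_3<1$. Also

$$p_1-i=\xi_1-i\sigma/n,\qquad -p_3=h_i\sigma-\xi_3.$$

Both $\xi_1$ and $i\sigma/n$ lie strictly between $0$ and $\sigma$. Therefore, if $\sigma\le1/2$, then

$$|p_1-i|<1/2. \tag{3.2}$$

If $\sigma>1/2$, then

$$h_i/2-1<-p_3<nh_i. \tag{3.3}$$

At most one $i$ satisfies (3.2). The intervals in (3.3) are disjoint, because $h_{i+1}/2-1=2nh_i-1\ge nh_i$, so at most one $i$ satisfies (3.3). This proves the claim. The theorem follows from Lemma 2.3 with $a=N$ and $b=2$. ∎

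*Remark* 3.1. For $N\ge3$, the largest possible value of $\nu(M)$ in this class is therefore $N^{\Theta(k)}$. Three columns are necessary, by Theorem 4.1 below. The use of rapidly growing scales to make convex sets hard to pierce is familiar from the stretched grids of Bukh, Matoušek, and Nivasch [1].

We now allow any number of rows up to $k-2$ in the hypothesis.

THEOREM 3.2. *Let $d\ge1$ and $d+2\le g\le k$. There is a $d$-locally hidden $K$-matrix $M$, with $k$ columns, at most $g-1$ rows per block and entries in $\{0,1,d+1\}$, such that*

$$\nu(M)\ge\Big(\frac g{d+1}\Big)^{\lfloor k/g\rfloor}.$$

*In particular, $g=3d+3$ gives $\nu(M)\ge3^{\lfloor k/(3d+3)\rfloor}$ when $k\ge3d+3$.*

*Proof.* Let $M_0$ have $g$ columns, and let its $j$th block consist of the rows

$$(d+1)e_j^t+e_l^t,\qquad l\ne j. \tag{3.4}$$

Its representative submatrices are strictly diagonally dominant with positive diagonal, so they are $P$-matrices.

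Consider a submatrix $M'$ with at least one row in each block. Put $E_{jl}=1$ if $M'$ keeps the row (3.4) with indices $j,l$, and $E_{jl}=0$ otherwise. Let

$$X=(d+1)I-E. \tag{3.5}$$

The product of a kept row (3.4) with column $i\ne j$ of $X$ is $(d+1)X_{ji}+X_{li}$. This is zero if $i=l$ and nonpositive otherwise. So $M'X$ is a vertical block $Z$-matrix, and $M'$ is hidden $K$ whenever $X\in K$. For a $d$-submatrix we have $Xe>0$. Hence $M_0$ is $d$-locally hidden $K$.

For $1\le l\le g$, let $G_l$ consist of the unit row $e_l^t$ and the rows $(d+1)e_j^t+e_l^t$, $j\ne l$. If $p$ lies inside $G_l$, then $p>0$ and $p_l>\sum_{j\ne l}p_j/(d+1)$. The last inequality says that

$$p_l>\frac{e^tp}{d+2}.$$

A positive vector has at most $d+1$ such coordinates. Apply Lemma 2.3 with $a=g$ and $b=d+1$. ∎

*Remark* 3.2. The same lower bounds hold for cone orderings. Suppose that, for every $q$, the solution is the least element of FEA$(q,M)$ under one of a fixed list of closed pointed convex cones. For each cone choose a $p$ that is positive on its nonzero elements. These vectors form a sufficient set. So where [13, Theorem 3.1] uses one simplicial cone, the matrices above need at least $\nu(M)$ cones, simplicial or not.

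The bounds concern objectives and orderings chosen before $q$. They are not lower bounds on the running time of general algorithms.

## 4. Vertical block hidden $K$-matrices

Theorem 3.2 gives $\nu(M)>1$ for every $d\le k-2$. We show that this range is exact. The proof uses a vector inside all complementary bases, as in the characterization of square hidden $K$-matrices in [14].

THEOREM 4.1. *Let $M$ have $k\ge2$ columns. If $M$ is $(k-1)$-locally hidden $K$, then it is hidden $K$.*

*Proof.* Fix $l$. Deleting block $l$ and column $l$ leaves a vertical block $P$-matrix $\tilde M$. Let $c$ be column $l$ of $M$ without block $l$, and by (F2) let $u$ solve VLCP$(-c,\tilde M)$. Define $x^l\in R^k$ to be $1$ in position $l$ and $-u$ elsewhere. For each $j\ne l$, all rows of the $j$th augmented block are nonpositive on $x^l$, and one of them, say $a_{jl}$, vanishes on $x^l$.

Consequently $X=(x^1,\dots,x^k)$ is a $Z$-matrix and $MX$ is a vertical block $Z$-matrix. It remains to prove (2.1).

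Keep those rows $a_{jl}$ that belong to $M$, and add an arbitrary row to any block that is left empty. This gives a $(k-1)$-submatrix. By Lemma 2.2, some $p$ lies inside all its complementary bases. The basis $I$ gives $p>0$. The basis formed by $e_l^t$ and the rows $a_{jl}$, $j\ne l$, gives

$$p^t=\xi_le_l^t+\sum_{j\ne l}\xi_ja_{jl},\qquad \xi>0.$$

Hence $p^tx^l=\xi_l>0$ for every $l$. Thus (2.1) holds with $r=p$ and $s=0$. ∎

In particular, a failure of the hidden $K$-property always occurs in a submatrix with at most $k(k-1)$ rows. The next example shows that all of these rows can be needed.

*Example* 4.1. For $k\ge3$, let block $j$ of $M$ consist of the $k-1$ rows $(k-1)e_j^t+e_l^t$, $l\ne j$. This is the matrix (3.4) with $g=k$ and $d=k-2$. Thus $\nu(M)>1$, and $M$ is not hidden $K$. Since $Me>0$, (F3) shows that it is not even hidden $Z$.

Now delete one or more rows, leaving every block nonempty. The matrix $E$ in (3.5) then satisfies $E\le ee^t-I$ and $E\ne ee^t-I$. The matrix $ee^t-I$ is irreducible with spectral radius $k-1$, so by the Perron–Frobenius theorem $E$ has smaller spectral radius. Hence $X\in K$, and the submatrix is hidden $K$.

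We turn to recognition. By (F1) and (F3), after scaling the columns of a witness, $M$ is hidden $K$ if and only if the following linear system in $X$ is feasible:

$$X\text{ is a }Z\text{-matrix},\quad MX\text{ is a vertical block }Z\text{-matrix},\quad Xe\ge e,\quad MXe\ge e. \tag{4.1}$$

Compare [15] and [13, Remark 4.1]. We show that the local property has no polynomial time test unless P = NP.

Given $n\ge2$ and positive numbers $\omega_1,\dots,\omega_c$, consider variables $y_1,\dots,y_n,u_1,\dots,u_c$. We write rows as linear forms in these variables. For nonempty sets $S_1,\dots,S_c\subseteq\{1,\dots,n\}$, define $M(S)$ as follows:

- the block of $y_l$ has the single row $y_l-\sum_j\omega_ju_j$;
- the block of $u_j$ has the rows $u_j+y_l$, $l\in S_j$.

Put $\beta_l=\sum_{j:\,l\in S_j}\omega_j$.

LEMMA 4.1. *The matrix $M(S)$ is a vertical block $P$-matrix. It is hidden $K$ if and only if*

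$$\sum_{l=1}^n\frac{\beta_l}{1+\beta_l}<1. \tag{4.2}$$

*Proof.* A principal submatrix of a representative submatrix has the form

$$\begin{bmatrix}I&-e\tilde\omega^t\\F&I\end{bmatrix},$$

where $F\ge0$ and $\tilde\omega$ is a subvector of $\omega$. Its determinant is $1+\tilde\omega^tFe>0$.

Suppose that $M(S)$ is hidden $K$, and let $p$ be given by Lemma 2.2. Then $p>0$. Write $\pi_l$ for its $y_l$ coordinate, and scale $p$ so that $\sum_l\pi_l=1$.

Fix $l$. Form a complementary basis from the rows of $M(S)$ for the variables $y_i$ with $i\ne l$, the rows $u_j+y_l$ for those $j$ with $l\in S_j$, and unit rows in all other blocks. Expand $p$ in this basis. The coefficient for the block of $y_i$, $i\ne l$, is $\pi_i$. The coefficient for the block of $u_j$ therefore exceeds $\omega_j(1-\pi_l)$. Comparing $y_l$ coordinates gives

$$\pi_l>\beta_l(1-\pi_l),\quad\text{that is,}\quad \pi_l>\frac{\beta_l}{1+\beta_l}. \tag{4.3}$$

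Summing over $l$ proves (4.2).

Conversely, if (4.2) holds, choose $\pi$ with $\sum_l\pi_l=1$ that satisfies (4.3). Let the column of $X$ for $u_j$ be its unit vector. Let the column for $y_l$ have the entries

$$y_l=1,\qquad y_i=-\beta_l\ \ (i\ne l),\qquad u_j=-1\ \ (l\in S_j),\qquad u_j=0\ \ (l\notin S_j).$$

On this column the rows for $y_i$, $i\ne l$, vanish, and every row $u_j+y_i$ with $i\in S_j$ is nonpositive. So $X$ and $M(S)X$ have the required signs. Take $s=0$, and let $r$ be $\pi$ on the $y$ coordinates and $\epsilon$ on the $u$ coordinates. For small $\epsilon>0$, (4.3) gives $r^tX>0$. ∎

THEOREM 4.2. *For each fixed $d\ge1$, it is coNP-complete to decide whether a rational vertical block matrix is $d$-locally hidden $K$. The problem remains coNP-hard for vertical block $P$-matrices with at most $d+1$ rows per block.*

*Proof.* A $d$-submatrix for which (4.1) is infeasible certifies a negative answer. So the problem is in coNP.

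It is NP-complete to decide whether positive integers $a_1,\dots,a_c$ can be divided into $d+1$ groups of equal sum. Indeed, one may take an instance of PARTITION [8] with even total and append $d-1$ numbers, each equal to half that total.

Put $n=d+1$, and choose $\omega_j$ proportional to $a_j$ with $\sum_j\omega_j=(d+1)/d^2$. Let $M$ be the matrix $M(S)$ with every $S_j=\{1,\dots,n\}$. Its $d$-submatrices are the matrices $M(S)$ with $1\le|S_j|\le d$.

For such a submatrix the average of the $\beta_l$ is at most $1/d$. The function $\beta/(1+\beta)$ is strictly increasing and strictly concave. Hence the sum in (4.2) is at most $1$, with equality exactly when every $\beta_l=1/d$. This happens exactly when each $S_j$ omits one index and, for each $l$, the $\omega_j$ with $l\notin S_j$ add up to $1/d^2$.

By Lemma 4.1, some $d$-submatrix fails to be hidden $K$ if and only if the required division exists. ∎

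*Remark* 4.1. Recognizing $P$-matrices is coNP-complete [6]. The difficulty in Theorem 4.2 is a separate one, since all the matrices in the reduction have the $P$-property.

## 5. Existence of solutions

A feasible problem with a hidden $Z$-matrix always has a solution [13, Theorem 3.1], whereas solvability for general matrices is NP-complete [2]. We show that under the local hypothesis, one block with two or three rows already gives NP-completeness.

THEOREM 5.1. *It is NP-complete to decide whether a feasible* VLCP$(q,M)$ *with integer $q$ has a solution, even if $M$ has entries in $\{0,\pm1\}$, all blocks but the last have one row, and either one of the following holds:*

(a) *the last block has two rows, and both representative submatrices are hidden $Z$ with a witness in $K$;*

(b) *the last block has three rows, and $M$ is 2-locally hidden $Z$.*

*Proof.* The problem is in NP, since one can guess a tight row in each augmented block and solve a linear system.

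We reduce from SET SPLITTING [8]. We are given subsets $T_1,\dots,T_c$ of $\{1,\dots,n\}$, each with at least two elements. Writing $y(T)=\sum_{i\in T}y_i$, we ask for $y\in\{0,1\}^n$ with $1\le y(T_a)\le|T_a|-1$ for all $a$.

Use variables $y_i$, $u_a$, $u'_a$ and $\theta$. The blocks of $y_i$, $u_a$ and $u'_a$ have, respectively, the single inequalities

$$1-y_i\ge0,\qquad u_a+y(T_a)-1\ge0,\qquad u'_a-y(T_a)+|T_a|-1\ge0.$$

Put $U=\sum_au_a$ and $U'=\sum_au'_a$. The block of $\theta$ is

$$\text{(a)}\quad -\theta\ge0,\ \ \theta-U-U'\ge0;\qquad\qquad\text{(b)}\quad -\theta\ge0,\ \ \theta-U\ge0,\ \ \theta-U'\ge0.$$

In both cases feasibility forces $\theta=0$ and $u=u'=0$. With these values, $y=e/2$ is feasible, and (1.2) says exactly that $y\in\{0,1\}^n$. So the solutions correspond to the splittings.

It remains to give witnesses. For $u_a$, $u'_a$ and $\theta$, the columns of $X$ are always the unit vectors, which we denote by $e(u_a)$, $e(u'_a)$ and $e(\theta)$. Let $\delta_i$ be the number of sets containing $i$, and put

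$$x_i^+=e(y_i)-\sum_{a:\,i\in T_a}e(u_a),\qquad x_i^-=-e(y_i)-\sum_{a:\,i\in T_a}e(u'_a).$$

All rows outside the blocks of $y_i$ and $\theta$ are nonpositive on both vectors. Choose the column for $y_i$ according to a row that the submatrix omits.

- If $-\theta$ is omitted, use $x_i^+-\delta_ie(\theta)$.
- If $\theta-U-U'$ or $\theta-U$ is omitted, use $x_i^+$.
- If $\theta-U'$ is omitted, use $x_i^-$.

In each case the remaining rows of the last block are nonpositive on the chosen column. In the first two cases $X$ is a triangular $Z$-matrix with unit diagonal, so $X\in K$.

The third case occurs only in (b). There, let $r$ be $0$ on the $y$ coordinates and $1$ elsewhere. Let $s$ be $c+1$ on the rows of the $y$ blocks and $0$ elsewhere. The left side of (2.1) is then $c+1-\delta_i>0$ in column $y_i$ and $1$ in the other columns. ∎

We now show that part (a) is best possible in the number of rows. Two lemmas are needed. The second uses the standard description of the vertices of a Leontief system [16].

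LEMMA 5.1. *Let $G$ and $X$ be square with $GX\in K$. Let $a=\lambda^tG$ be a row vector such that $aX$ is nonpositive outside column $j$. Let $G'$ be $G$ with row $j$ replaced by $a$.*

(i) *If $\lambda_j>0$, then $G'X\in K$.*

(ii) *If $\lambda_j\le0$, then $\lambda\le0$.*

*Proof.* Put $B=GX$. For (i), choose $y>0$ with $\lambda^ty>0$. Then $v=B^{-1}y\ge0$ and $G'Xv>0$, so (F1) applies.

For (ii), let $\alpha$ be the set of indices other than $j$. Then

$$\lambda_\alpha^tB_{\alpha\alpha}=(aX)_\alpha-\lambda_jB_{j\alpha}\le0.$$

Since $B_{\alpha\alpha}^{-1}\ge0$, we get $\lambda_\alpha\le0$. ∎

LEMMA 5.2. *If $X$, $X'$ and $GX$ are in $K$ and $GX'$ is a $Z$-matrix, then $GX'\in K$.*

*Proof.* Consider the polyhedron

$$\{(r,s)\ge0:\ r^tX+s^tGX=e^t\}.$$

By the sign pattern, each of its points has $r_j+s_j>0$ for all $j$. A vertex has at most $k$ positive coordinates, so it is nondegenerate and has exactly one in each pair $(r_j,s_j)$. It thus determines a matrix whose $j$th row is $e_j^t$ or the $j$th row of $G$. Both $I$ and $G$ arise in this way, by (F1).

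These two vertices are joined by a path of edges. Each edge exchanges the two members of one pair, and its pivot element $\lambda_j$ is positive. Starting from $IX'\in K$, apply Lemma 5.1(i) with $X'$ along the path. ∎

THEOREM 5.2. *Suppose that every 2-submatrix of $M$ is hidden $Z$ with a witness in $K$. Then* VLCP$(q,M)$ *has a solution whenever it is feasible.*

*Proof.* We use the parametric argument of Lemke [11] and of Cottle and Dantzig [3].

Call $q$ *generic* if there is no pair $(z,\tau)$ at which $k+2$ rows of the augmented blocks are tight for the right-hand side $q+\tau e$. If $c$ of these $k+2$ rows are unit rows, then $k+2-c$ coordinates of $q$ are linear functions of $k+1-c$ numbers. Hence the nongeneric $q$ lie in finitely many proper subspaces. Increasing $q$ preserves feasibility, and the set of $q$ with a solution is closed, being a finite union of polyhedral cones. We may therefore assume that $q$ is generic.

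Call a complementary basis $G$ *regular* if $GX\in K$ for some $X\in K$. Let $z^G(\tau)$ be the point at which the rows of $G$ are tight for $q+\tau e$. The basis $I$ is regular, and $z^I(\tau)=0$ is feasible for large $\tau$. So there is a least $\tau^*\ge0$ at which $z^G(\tau^*)$ is feasible for some regular $G$. If $\tau^*=0$, this point is a solution.

Suppose that $\tau^*>0$. Then some row $a$, say in augmented block $j$, has a slack $\phi(\tau)$ at $z^G(\tau)$ that is zero at $\tau^*$ and negative for $\tau<\tau^*$. By genericity, all other rows outside $G$ have positive slack at $\tau^*$. Write $a=\lambda^tG$. For every $z$ and $\tau$,

$$\text{slack of }a=\phi(\tau)+\sum_l\lambda_l\,(\text{slack of row }l\text{ of }G). \tag{5.1}$$

The rows of $M$ that occur in $G$ or as $a$ lie in a 2-submatrix. Let $X'\in K$ be its witness. Lemma 5.2 gives $GX'\in K$, so Lemma 5.1 applies with $X'$.

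If $\lambda_j\le0$, then $\lambda\le0$. By (5.1) the problem is infeasible at $\tau=0$, a contradiction.

If $\lambda_j>0$, then $G'$ is regular and $z^{G'}(\tau^*)=z^G(\tau^*)$. By (5.1), the row that left $G$ has slack $-\phi(\tau)/\lambda_j>0$ at $z^{G'}(\tau)$ for $\tau<\tau^*$. The other rows outside $G'$ keep positive slack near $\tau^*$. So $z^{G'}(\tau)$ is feasible for some $\tau\in[0,\tau^*)$, which contradicts the choice of $\tau^*$. ∎

*Remark* 5.1. For witnesses in $K$, the two conclusions of [13, Theorem 3.1] thus have different thresholds. Existence of solutions follows from the hypothesis on two rows per block, and not from one. The least element property does not follow even from $k-2$ rows per block, by Example 4.1 and Remark 3.2.

*Remark* 5.2. We leave two questions open. The first is whether $\nu(M)$ can be unbounded for fixed $k$ when $2\le d\le k-2$. The second is whether every feasible problem with a 3-locally hidden $Z$-matrix has a solution when the witnesses are unrestricted.
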